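# Two-Sided Moment and Deviation Bounds for General Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract—**We determine, within absolute constants, the $L^p$ norm of a sum $S_n$ of functions of a Markov chain on a general alphabet, for every $p\ge2$, every $n$ and all summands in $L^p$. No mixing, irreducibility or drift condition is assumed. The answer is the value of a convex program over bivariate densities, in which a divergence of order $p/(p-1)$ takes the place of relative entropy. For a stationary chain, the largest of the first $n$ norms is given by a single-letter program. For a stationary chain that is lazy and reversible, with Dirichlet form $\mathcal E$, the answer is
$$\|S_n\|_p\asymp n\sup\{|\pi(Fg^{2-2/p})| : g\ge0,\ \pi(g^2)\le1,\ \mathcal E(g)\le p/n\},$$
and a constant multiple of the right side is an upper bound for every stationary chain. Peskun's ordering therefore extends, up to a constant, to all moments $p\ge2$ at all sample sizes when the slower chain is lazy and reversible. Finally, after an optimization over screening rules, the general program determines the tail of the running maximum of the sums, up to constants in the threshold and in the exponent, for exponents at least of order $\log n$.

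## I. INTRODUCTION

In Markov chain Monte Carlo, the mean $\pi(F)$ of a function $F$ is estimated by $S_n/n$, where
$$S_n=\sum_{t=0}^{n-1}F(X_t)$$
and $\{X_t\}$ is a chain with stationary distribution $\pi$. The user wants to know how large the error is likely to be, for the chain, the function and the number of steps actually used.

For independent summands this question has a complete answer up to absolute constants. Latała [14] found two-sided estimates for the moments, and Hitczenko and Montgomery-Smith [11] found them for the tails.

For Markov chains there are many upper bounds. They hold under Doeblin's condition [10], [13], drift conditions [1], spectral gaps or resolvent estimates [9], [17], [22], and projective conditions [16]. Each summarizes the chain by a few parameters and, when it is sharp, is sharp for the worst chain with those parameters. Answers for an individual chain and function are known at two extremes. One is the variance, which is governed by the resolvent [12]. The other is the large deviations limit of Donsker and Varadhan [8]. That limit needs assumptions: it can fail to exist even for Doeblin chains [5], and for $F(x)=x$ on a reflected random walk the upper deviations are not exponentially rare at all [3].

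Our starting point is the bound of Kontoyiannis, Lastras-Montaño and Meyn [13, Proposition 1]. Following Csiszár [7], they condition the chain on a deviation and average the resulting bivariate marginals over time. This gives a distribution $W$ with marginals $W^1,W^2$ such that $\|W^1-W^2\|\le 2/(n-1)$, and such that $(n-1)H(W\|W^1\odot P)$ is at most minus the logarithm of the deviation probability. The argument assumes nothing about the chain, which suggests that a version of it might always give the right answer. As it stands it cannot. It needs $F$ bounded above, and it allows $W$ to sit on a part of the space that the chain almost never visits.

Here we show that one change repairs both defects. Relative entropy is replaced by a divergence of order $q=p/(p-1)$, and the quantity estimated is the $p$th moment, $p\ge2$. The resulting bound has a converse, with an absolute constant, for every Markov chain. As far as we know, no such two-sided estimate was available, even for finite reversible chains.

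Section II gives the general formula. In Section III we reduce it to a single-letter formula for stationary chains, and in Section IV to a Dirichlet form for lazy reversible ones. Section V turns these results into bounds on deviation probabilities. The martingale inequality behind all the converses is proved in Section VI. We have not tried to optimize the constants.

## II. A GENERAL VARIATIONAL FORMULA

Let $X_0,\dots,X_n$ be a Markov chain on a standard Borel space $A$, with any initial distribution and with transition kernels $P_1,\dots,P_n$. We write $\mathsf P_{t,x}$ and $\mathsf E_{t,x}$ for the chain started from $x$ at time $t$. Throughout,
$$2\le p<\infty,\qquad q=\frac p{p-1},\qquad \theta=q-1=\frac1{p-1}.$$
Given random variables $F_t=F_t(X_{t-1},X_t)$ in $L^p$, put $S_k=F_1+\dots+F_k$.

A *family* is a sequence $z=(z_1,\dots,z_n)$ of nonnegative random variables $z_t=z_t(X_{t-1},X_t)$ in $L^q$. We think of $z_t$ as a bivariate density, with left and right marginals
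$$\ell_t=\mathsf E[z_t\mid X_{t-1}],\qquad r_t=\mathsf E[z_t\mid X_t].$$
The family is *consistent* if $r_t=\ell_{t+1}$ for $1\le t<n$. Its *cost* is
$$C(z)=\sum_{t=1}^n\mathsf E z_t^q-\sum_{t=1}^{n-1}\mathsf E r_t^q\ \ge 0 .$$
Define
$$\Phi_p=\sup\Big\{\Big|\sum_{t=1}^n\mathsf E[z_tF_t]\Big| : z\text{ consistent},\ C(z)\le1\Big\}.\tag{1}$$

**Theorem 1.** *For every Markov chain, every $n\ge1$, every $p\ge2$ and all $F_1,\dots,F_n$ in $L^p$,*
$$\tfrac1{\sqrt2}\,\|S_n\|_p\ \le\ \Phi_p\ \le\ 25\,\|S_n\|_p .$$

**Remarks.**

1) The cost is convex on consistent families, by Lemma 1 and (3) below. So (1) is a convex program for each choice of sign. It involves only the laws of consecutive pairs.

2) The first inequality is the argument of [13], carried out with the Rényi change of measure (compare [2]). The main content of the theorem is the second inequality.

3) For relative entropy, the chain rule glues consistent marginals into a path measure of the same cost. That fails here. Suppose the $X_t$ are i.i.d. and $z_t=w(X_{t-1})w(X_t)$, where $\mathsf Ew=1$ and $\mathsf Ew^q=1+K/n$ with $0\le K\le n$. Then $C(z)\le2(1+K)$, while the glued density $\prod_{t=0}^n w(X_t)$ has $q$th moment at least $2^K$.

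We begin with three facts about the divergence
$$\Delta(a,b)=a^q-b^q-qb^{\theta}(a-b),\qquad a,b\ge0 .$$
The first is the convexity property of Latała and Oleszkiewicz [15], which was used in [4] to prove moment inequalities for independent variables.

**Lemma 1.** *(i) $\Delta$ is jointly convex.*

*(ii) $\Delta(a,b)\ge\theta(a^{q/2}-b^{q/2})^2$.*

*(iii) $\Delta(a,b)\le\theta\, b^{q-2}(a-b)^2$ for $b>0$.*

PROOF. For $a,b>0$, Taylor's formula gives
$$\Delta(a,b)=q\theta\int_0^1(1-v)\frac{(a-b)^2}{((1-v)b+va)^{2-q}}\,dv .$$
The function $d^2/y$ is jointly convex and decreasing in $y$, and $c\mapsto c^{2-q}$ is concave. So the integrand is convex in $(a,b)$, and (i) follows by continuity. Bounding $(1-v)b+va$ below by $(1-v)b$ gives (iii). The difference of the two sides of (ii) is
$$(2-q)a^q+2\theta(ab)^{q/2}-qab^\theta .$$
This is nonnegative by the arithmetic–geometric mean inequality with weights $(2-q)/q$ and $2\theta/q$. $\square$

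Note that
$$\mathsf E\Delta(z_t,\ell_t)=\mathsf Ez_t^q-\mathsf E\ell_t^q,\qquad \mathsf E\Delta(z_t,r_t)=\mathsf Ez_t^q-\mathsf Er_t^q.\tag{2}$$
Hence, for a consistent family,
$$C(z)=\mathsf E\ell_1^q+\sum_{t=1}^n\mathsf E\Delta(z_t,\ell_t).\tag{3}$$

**Lemma 2.** *Let $Z\ge0$ be a function of $X_0,\dots,X_n$ in $L^q$. The family $z_t=\mathsf E[Z\mid X_{t-1},X_t]$ is consistent, and $C(z)\le\mathsf EZ^q$.*

PROOF. Both $r_t$ and $\ell_{t+1}$ equal $\mathsf E[Z\mid X_t]$. Let $Z_t=\mathsf E[Z\mid X_0,\dots,X_t]$. Then $\mathsf E[Z_t\mid X_{t-1},X_t]=z_t$, and the Markov property gives $\mathsf E[Z_{t-1}\mid X_{t-1},X_t]=\ell_t$. By Lemma 1(i) and Jensen's inequality,
$$\mathsf E\Delta(z_t,\ell_t)\le\mathsf E\Delta(Z_t,Z_{t-1})=\mathsf EZ_t^q-\mathsf EZ_{t-1}^q .$$
Sum over $t$, and use (3) and $\ell_1=Z_0$. $\square$

The converse rests on the next inequality. For later use it allows inconsistent families, whose defect is measured by
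$$\Gamma(z)=\sum_{t=1}^{n-1}\mathsf E\big[r_t^{\theta}(r_t-\ell_{t+1})_+\big].$$

**Proposition 1.** *Let $\xi_t=\xi_t(X_{t-1},X_t)$ be in $L^p$, with $\mathsf E[\xi_t\mid X_{t-1}]=0$, and let $N=\xi_1+\dots+\xi_n$. For every family $z$,*
$$\Big|\sum_{t=1}^n\mathsf E[z_t\xi_t]\Big|\le12\,\big(C(z)+\Gamma(z)\big)^{1/q}\,\|N\|_p .$$

Its proof is deferred to Section VI.

PROOF OF THEOREM 1. By duality, $\|(S_n)_+\|_p$ is the supremum of $\mathsf E[ZS_n]$ over $Z\ge0$ with $\|Z\|_q\le1$. For the family of Lemma 2, $\mathsf E[ZS_n]=\sum_t\mathsf E[z_tF_t]$. So $\|(S_n)_+\|_p\le\Phi_p$, and the same holds for $-S_n$. Therefore $\|S_n\|_p\le2^{1/p}\Phi_p$.

For the converse, put
$$V_t=\mathsf E[S_n-S_t\mid X_t],\qquad \xi_t=F_t+V_t-V_{t-1}.$$
Then $\mathsf E[\xi_t\mid X_{t-1}]=0$, $V_n=0$ and $N=S_n-V_0$. In particular, $\|V_0\|_p\le\|S_n\|_p$ and $\|N\|_p\le2\|S_n\|_p$. For any family,
$$\sum_{t=1}^n\mathsf E[z_tF_t]=\sum_{t=1}^n\mathsf E[z_t\xi_t]+\mathsf E[\ell_1V_0]+\sum_{t=1}^{n-1}\mathsf E[(\ell_{t+1}-r_t)V_t].\tag{4}$$
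Now let $z$ be consistent with $C(z)\le1$. The last sum in (4) and $\Gamma(z)$ both vanish, and $\|\ell_1\|_q\le1$ by (3). Proposition 1 and Hölder's inequality bound the absolute value of (4) by $24\|S_n\|_p+\|S_n\|_p$. $\square$

## III. STATIONARY CHAINS

Suppose now that the chain has a single kernel $P$, that $X_0$ has an invariant distribution $\pi$, and that $F_t=F(X_{t-1})$ with $F\in L^p(\pi)$. Ergodicity is not assumed. To study the estimation error, one applies the results to $F-\pi(F)$.

Consider one nonnegative density $z=z(X_0,X_1)$ in $L^q$. Its marginals $\ell$ and $r$ are both regarded as functions in $L^q(\pi)$. Call $z$ *admissible* if
$$\mathsf Ez^q-\pi(\ell^q)\le\frac1n,\qquad\|\ell-r\|_q\le\frac2n,\qquad\|\ell\|_q\le1,\tag{5}$$
and define
$$\Theta_p(n)=n\sup\{|\pi(\ell F)|:z\text{ admissible}\}.$$

**Theorem 2.** *For every stationary chain, every $n\ge1$, every $p\ge2$ and every $F\in L^p(\pi)$,*
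$$\tfrac1{\sqrt2}\max_{k\le n}\|S_k\|_p\ \le\ \Theta_p(n)\ \le\ 250\max_{k\le n}\|S_k\|_p .$$

**Remarks.**

1) Let $W(dx,dy)=z(x,y)\pi(dx)P(x,dy)$, so that $W^1=\ell\pi$ and $W^2=r\pi$. For bounded $z$,
$$(p-1)\big(\mathsf Ez^q-\pi(\ell^q)\big)\to H(W\|W^1\odot P)\qquad\text{as }p\to\infty .$$
So the first two constraints in (5) are the order-$q$ forms of those in [13], with $p$ in the role of minus the log-probability. The third constraint charges $W$ for using states that are rare under $\pi$.

2) On a finite alphabet, $\Theta_p(n)$ is the value of a convex program in $|A|^2$ variables, whatever the value of $n$.

3) The maximum over $k$ is needed. If the chain alternates between two states and $F=\pm1$, then $S_n=0$ for all even $n$.

PROOF OF THEOREM 2. Fix $k\le n$ and a function $Z\ge0$ of $X_0,\dots,X_k$ with $\|Z\|_q\le1$. Let $z_1,\dots,z_k$ be the family of Lemma 2. All consecutive pairs have the same law, so we may average these as functions on $A\times A$ and set
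$$z=\frac1n(z_1+\dots+z_k).$$
Then $\|\ell\|_q\le1$, and $r-\ell=(r_k-\ell_1)/n$ has norm at most $2/n$. Since $\Delta$ is convex and $\Delta(0,0)=0$, Lemma 2 and (3) give
$$\mathsf E\Delta(z,\ell(X_0))\le\frac1n\sum_{t\le k}\mathsf E\Delta(z_t,\ell_t)\le\frac1n .$$
Thus $z$ is admissible, and $n\pi(\ell F)=\mathsf E[ZS_k]$. The first inequality follows by duality, as before.

Conversely, let $z$ be admissible and write $m=\max_{k\le n}\|S_k\|_p$. Convexity gives $\ell^q-r^q\le q\ell^\theta(\ell-r)$. Hölder's inequality and (5) then give
$$\mathsf Ez^q-\pi(r^q)\le\frac{1+2q}{n}\le\frac5n .\tag{6}$$
Also $\pi(r^q)\le\mathsf Ez^q\le2$.

Consider the constant family $z_t=z(X_{t-1},X_t)$. By (6), its cost is at most $5+2$. Its defect is at most
$$(n-1)\|r\|_q^\theta\,\|r-\ell\|_q\le2\cdot2^{1/p}\le3 .$$
By stationarity, $\|V_t\|_p\le\|S_{n-t}\|_p\le m$. Now (4) and Proposition 1 give
$$n|\pi(\ell F)|\le12\cdot10\cdot2m+m+2m\le250\,m.\qquad\square$$

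## IV. REVERSIBLE CHAINS

We keep the setting of Section III. The Dirichlet form of the chain, reversible or not, is
$$\mathcal E(g)=\tfrac12\mathsf E\big(g(X_1)-g(X_0)\big)^2 .$$
The chain is *lazy* if $P(x,\{x\})\ge1/2$ for all $x$. Define
$$D_p(n)=n\sup\Big\{|\pi(Fg^{2-2/p})| : g\ge0,\ \pi(g^2)\le1,\ \mathcal E(g)\le\frac pn\Big\}.\tag{7}$$
Note that $2-2/p=2/q$.

**Theorem 3.** *Let $n\ge1$, $p\ge2$ and $F\in L^p(\pi)$. Every stationary chain satisfies*
$$\max_{k\le n}\|S_k\|_p\le20\,D_p(n).$$
*If the chain is also lazy and reversible, then*
$$\|S_n\|_p\ge D_p(n)/225 .$$

**Remarks.**

1) For $p=2$ and a reversible chain, $D_2(n)^2$ is of the order of $n\langle F,(n^{-1}+I-P)^{-1}F\rangle$, the resolvent quantity of Kipnis and Varadhan [12]. For $p=cn$ with $n$ large, the exponent of $g$ tends to $2$ and the constraint is $\mathcal E(g)\le c$. This is a level set of the continuous-time Donsker–Varadhan functional. Formula (7) covers these two regimes and all those between them.

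2) The upper bound is a counterpart, for moments, of Wu's exponential inequality [21]. It remains informative when that inequality has exponent zero.

3) The alternating chain shows that laziness cannot simply be dropped from the lower bound.

PROOF OF THEOREM 3. Let $z$ satisfy (5), and put $g=\ell^{q/2}$ and $\tilde g=r^{q/2}$. By Lemma 1(ii), (2), (5) and (6),
$$\mathsf E\big(z^{q/2}-g(X_0)\big)^2\le\frac pn,\qquad\mathsf E\big(z^{q/2}-\tilde g(X_1)\big)^2\le\frac{5p}n .$$
Since $q/2\le1$, we also have $\pi((g-\tilde g)^2)\le\|\ell-r\|_q^q\le4/n$. The triangle inequality gives
$$\mathcal E(g)\le\tfrac12(1+\sqrt5+2)^2\,\frac pn\le\frac{14p}{n}.$$
So $g/\sqrt{14}$ is allowed in (7), and $\Theta_p(n)\le14D_p(n)$. The upper bound now follows from Theorem 2.

For the lower bound, take $g$ as in (7). Put $h=g^{2/q}$ and $d(x,y)=(h(x)-h(y))_+$, and define
$$z(x,y)=\min\{h(x),h(y)\}\quad(y\ne x),\qquad z(x,x)=h(x)+\frac{\int d(x,y)P(x,dy)}{P(x,\{x\})}.$$
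Then $0\le z(x,y)\le2h(x)$ and $\ell=h$. As $z$ is symmetric and the chain is reversible, $r=h$ as well. So the constant family $z_t=z(X_{t-1},X_t)$ is consistent.

We bound its cost. States with $h(x)=0$ contribute nothing. If $h(x)>0$, Lemma 1(iii) bounds the off-diagonal part of $\int\Delta(z(x,y),h(x))P(x,dy)$ by
$$\theta\,h(x)^{q-2}\int d(x,y)^2P(x,dy).$$
The diagonal part has the same bound, by Cauchy–Schwarz and $P(x,\{x\}^c)\le P(x,\{x\})$. Moreover,
$$h(x)^{q/2-1}d(x,y)=g(x)\Big(1-\big(g(y)/g(x)\big)^{2/q}\Big)_+\le\frac2q\big(g(x)-g(y)\big)_+ .$$
By reversibility, $\mathsf E(g(X_0)-g(X_1))_+^2=\mathcal E(g)$. Since $\theta p=q$, we obtain
$$\mathsf E\Delta(z,h(X_0))\le\frac{8\theta}{q^2}\,\mathcal E(g)\le\frac8n .$$
By (3), the family has cost at most $9$. The cost is homogeneous of degree $q$, so Theorem 1 gives
$$n|\pi(hF)|\le9\,\Phi_p\le225\,\|S_n\|_p.\qquad\square$$

Formula (7) is monotone in the Dirichlet form, which gives a comparison theorem.

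**Corollary 1.** *Let $P$ be lazy and reversible with respect to $\pi$. Let $P'$ be any kernel that preserves $\pi$, and suppose that $\mathcal E(g)\le\kappa\,\mathcal E'(g)$ for all $g\in L^2(\pi)$. Then, for all $p\ge2$, all $F\in L^p(\pi)$ and all positive integers $m,n$ with $n\ge\kappa m$, the stationary chains satisfy*
$$\|S'_n/n\|_p\le4500\,\|S_m/m\|_p .$$

PROOF. If $\mathcal E'(g)\le p/n$, then $\mathcal E(g)\le p/m$. Hence $D'_p(n)/n\le D_p(m)/m$, and Theorem 3 applies to both sides. $\square$

The case $\kappa=1$ covers the ordering of Peskun [18] and Tierney [20], who compared asymptotic variances. Another case is $P=\frac12I+\frac14(P'+P'^*)$, where $P'^*$ is the time reversal of $P'$. It shows that, up to the constant, a stationary chain is at least as accurate as its lazy reversibilization, for every $F$, every $n$ and every $p\ge2$.

## V. SIMULATION

Moments give deviation bounds in both directions, through the inequalities of Markov and of Paley and Zygmund:
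$$\mathsf P\{|S_n|>e\|S_n\|_p\}\le e^{-p},\qquad\mathsf P\{|S_n|\ge\tfrac12\|S_n\|_p\}\ge\frac12\Big(\frac{\|S_n\|_p}{\|S_n\|_{2p}}\Big)^{2p}.\tag{8}$$
So the preceding formulas determine the deviation exponent up to constants whenever their values at $p$ and $2p$ are comparable. We first give an example, and then treat the general case.

**Corollary 2.** *Let the chain be stationary, and let $F\in L^p(\pi)$ with $p\ge2$ and $\pi(F)=0$. Write*
$$G(\eta)=\eta^{1/2}\|F\|_2+\eta^{1-1/p}\|F\|_p .$$

*(i) If $\gamma>0$ and $\gamma\operatorname{Var}_\pi(g)\le\mathcal E(g)$ for all $g\in L^2(\pi)$, then $\|S_n/n\|_p\le40\,G(p/(\gamma n))$.*

*(ii) If the chain is lazy and reversible and $p\le n$, then $\|S_n/n\|_p\ge G(p/n)/1350$.*

PROOF. (i) Write a function allowed in (7) as $g=c+f$, where $c=\pi(g)\le1$. Then $\|f\|_2^2\le p/(\gamma n)$ and
$$|g^{2/q}-c^{2/q}|\le2|f|+2|f|^{2/q}.$$
Since $\pi(F)=0$, Hölder's inequality gives $D_p(n)\le2nG(p/(\gamma n))$.

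(ii) Let $\eta=p/n$, and assume $F\neq0$. Laziness gives $\mathcal E(g)\le\operatorname{Var}_\pi(g)$. Testing (7) with $g^2=\eta F_\pm^p/\pi(F_\pm^p)$ shows that
$$D_p(n)/n\ge\tfrac12\eta^{1/q}\|F\|_p .$$

Next let $\tilde F=F\,\mathbf 1\{|F|\le\|F\|_2/\sqrt\eta\}$. If $\pi(\tilde F^2)<\frac12\pi(F^2)$, then $\eta^{1/q}\|F\|_p\ge2^{-1/p}\sqrt\eta\,\|F\|_2$. Otherwise, take
$$h=\tfrac12\big(1+\sqrt\eta\,\tilde F/\|F\|_2\big),\qquad g=h^{q/2}.$$
Then $0\le g\le1$ and $|g-2^{-q/2}|\le2|h-\frac12|$, so $\operatorname{Var}_\pi(g)\le\eta$. Also $\pi(Fh)\ge\frac14\sqrt\eta\,\|F\|_2$.

In both cases $D_p(n)/n\ge\frac14\sqrt\eta\,\|F\|_2$. Hence $G(\eta)\le6D_p(n)/n$, and Theorem 3 completes the proof. $\square$

For example, take any stationary lazy reversible chain with a spectral gap. Let $F$ be centered, with $\|F\|_p\asymp p^s$ for $p\ge2$, where $s>0$. Corollary 2 gives
$$\|S_n\|_p\asymp\sqrt{np}+p^{1+s},\qquad2\le p\le n,$$
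with constants independent of $n$ and $p$. By (8), for each fixed $\epsilon>0$ and large $n$,
$$-\log\mathsf P\{|S_n|\ge n\epsilon\}\asymp n^{1/(1+s)} .$$
The lazy reflected walk with negative drift and $F(x)=x$, centered, is the case $s=1$. The speed $\sqrt n$ agrees with the one found for the M/M/1 queue in [3]. Within this class of chains, the speed depends only on the stationary law of $F$.

In general, a moment may be dominated by events much rarer than $e^{-p}$. The remedy proposed in [13, Section V] is to bound the error only on an observable event of high probability, that is, to screen the run. We show that screening, combined with (1), always suffices.

Return to the setting of Section II, with real-valued $F_t$ and no integrability assumption. Let $M=\max_{k\le n}|S_k|$ and $u\ge2$. A *$u$-screen* is a sequence of measurable sets $B_t\subset A\times A$ such that $F_t$ is bounded off $B_t$ and
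$$\mathsf P\{(X_{t-1},X_t)\in B_t\text{ for some }t\le n\}\le e^{-u}.$$
At the first such transition, send the chain instead to an absorbing state, and set this and all later summands to zero. The result is again a Markov chain. Let $\Phi^B_u(k)$ be the value of (1) for its first $k$ summands, with $p=u$, and put
$$\Psi_u=\inf_B\ \max_{k\le n}\Phi_u^B(k),$$
where the infimum is over all $u$-screens.

**Theorem 4.** *For every Markov chain, all real-valued measurable $F_t$, and every $u\ge2$,*
$$\mathsf P\{|S_n|>4\Psi_u\}\le2e^{-u},\qquad\mathsf P\{M>4\Psi_u\}\le(n+1)e^{-u},$$
*and*
$$\mathsf P\{M\ge\Psi_u/150\}\ge e^{-3u}.$$

Thus, for $u\ge2\log(n+1)$, the tail of $M$ is determined up to constants in the threshold and in the exponent. Because of the infimum over screens, $\Psi_u$ is less explicit than the moment formulas. The proof uses the classical iteration of Khas'minskii and Hoffmann-Jørgensen; compare [11].

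PROOF. Write $S^B_k$ for the screened sums. If $b>\Psi_u$, choose a $u$-screen with $\max_k\Phi^B_u(k)<b$. Theorem 1 and Markov's inequality give
$$\mathsf P\{|S^B_k|>4b\}\le(\sqrt2/4)^u\le e^{-u}.$$
With probability at least $1-e^{-u}$, the screened and original sums agree for all $k$. A union bound, followed by $b\downarrow\Psi_u$, gives both upper bounds.

For the lower bound, suppose that $b>0$ and $\mathsf P\{M>b\}\le e^{-3u}$. It suffices to show that $\Psi_u\le150b$. Call $x$ *dangerous at time $t$* if
$$\mathsf P_{t,x}\Big\{\max_{t\le k\le n}|S_k-S_t|>2b\Big\}>e^{-u}.$$
Let $B_t$ consist of the pairs $(x,y)$ for which $x$ is dangerous at time $t-1$ or $|F_t(x,y)|>2b$.

An increment larger than $2b$ forces $M>b$. By the strong Markov property, a dangerous state is therefore met with probability at most $e^u\,\mathsf P\{M>b\}$. So some transition falls in its set $B_t$ with probability at most $(e^u+1)e^{-3u}\le e^{-u}$, and $B$ is a $u$-screen.

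The screened sums have steps of size at most $2b$. From any state and time, they move by more than $2b$ with probability at most $e^{-u}$. Count the successive times at which they have moved by more than $2b$ since the previous such time. The count $J$ satisfies $\mathsf P\{J\ge j\}\le e^{-uj}$, and $\max_k|S_k^B|\le4b(J+1)$. Since $(j+1)e^{-j}\le1$ and $u\ge2$,
$$\mathsf E\max_k|S^B_k|^u\le(4b)^u\sum_{j\ge0}\big((j+1)e^{-j}\big)^2\le2(4b)^u .$$
Hence $\|S_k^B\|_u\le6b$ for all $k$, and Theorem 1 gives $\Psi_u\le150b$. $\square$

## VI. PROOF OF PROPOSITION 1

The proof uses a Bellman function in the manner of Burkholder [6]. The infimum in Step 1 is in the spirit of Pisier's renorming argument [19]. The function we construct is convex in the density, which suits the forward step from $\ell_t$ to $z_t$. The step from $z_t$ to $r_t$ needs a bound in the opposite direction, and we obtain it by averaging over scales.

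Write $N_t=\xi_{t+1}+\dots+\xi_n$. At time $t$ we consider only those states $x$ for which, under $\mathsf P_{t,x}$, the remaining $\xi_j$ are martingale differences in $L^p$. Almost every $X_t$ is such a state, and from such a state the chain almost surely moves to another.

*Step 1: An auxiliary function.* For real $s$ and $d$,
$$|s+d|^p\ge|d|^p+p\,d|d|^{p-2}s+2^{1-p}|s|^p.\tag{9}$$
Indeed, Clarkson's inequality for $p\ge2$ gives
$$|s+d|^p+|d|^p\ge2|d+s/2|^p+2|s/2|^p,$$
and $|d+s/2|^p$ lies above its tangent at $s=0$.

Define
$$f_t(x,s)=\mathsf E_{t,x}|s+N_t|^p,\qquad\Lambda_t(x)=\inf_{s\in\mathbb R}\big[f_t(x,s)-|s|^p\big].$$
By Jensen's inequality, $0\le\Lambda_t(x)\le f_t(x,0)$. In particular $\Lambda_n=0$. Set
$$U_t(x;s,d)=2^{p-1}\Big[f_t(x,s+d)-\Lambda_t(x)-|d|^p-p\,d|d|^{p-2}s\Big].$$
The definition of $\Lambda_t$ and (9) give
$$U_t(x;s,d)\ge|s|^p,\qquad\inf_dU_t(x;0,d)=0.\tag{10}$$
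The Markov property and the centering of $\xi_t$ give
$$\int U_t\big(y;s+\xi_t(x,y),d\big)P_t(x,dy)=U_{t-1}(x;s,d)+\rho_t(x),\tag{11}$$
where $\rho_t=2^{p-1}(\Lambda_{t-1}-P_t\Lambda_t)$. The means of these terms telescope:
$$\sum_{t=1}^n\mathsf E\rho_t(X_{t-1})=2^{p-1}\mathsf E\Lambda_0(X_0)\le2^{p-1}\mathsf E|N|^p.\tag{12}$$

*Step 2: The forward inequality.* For $a\ge0$, let
$$\psi_t(x,a)=\sup_{s,d\in\mathbb R}\Big[sa-\frac1pU_t(x;s,d)\Big].$$
By continuity, this supremum and the infimum defining $\Lambda_t$ may be taken over rationals. So both functions are measurable. The function $\psi_t(x,\cdot)$ is convex, and (10) gives
$$0\le\psi_t(x,a)\le a^q/q.\tag{13}$$

Fix $\lambda\ge1$. For all $s$ and $d$, the definition of $\psi_t$ gives
$$\lambda z_t(x,y)\big(s+\xi_t(x,y)\big)\le\psi_t\big(y,\lambda z_t(x,y)\big)+\frac1pU_t\big(y;s+\xi_t(x,y),d\big).$$
Integrate against $P_t(x,dy)$, use (11), and take the supremum over $s$ and $d$. For almost every $x$, this yields
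$$\psi_{t-1}\big(x,\lambda\ell_t(x)\big)+\lambda\int z_t\xi_t\,P_t(x,dy)\le\int\psi_t(y,\lambda z_t)\,P_t(x,dy)+\frac{\rho_t(x)}p .$$
Now take expectations, sum over $t$, use (12), and divide by $\lambda$. Finally, put $\lambda=e^{v/\theta}$ and average over $v\in[0,1]$. With
$$\bar\psi_t(x,a)=\int_0^1e^{-v/\theta}\,\psi_t\big(x,e^{v/\theta}a\big)\,dv,$$
the result is
$$\sum_{t=1}^n\mathsf E[z_t\xi_t]\le\sum_{t=1}^n\mathsf E\big[\bar\psi_t(X_t,z_t)-\bar\psi_{t-1}(X_{t-1},\ell_t)\big]+\frac{2^{p-1}}p\mathsf E|N|^p.\tag{14}$$

*Step 3: Regularity of the average.* Fix $t$ and $x$, and drop them from the notation. By convexity and (13), the right derivative of $\psi$ satisfies
$$0\le\psi'(a)\le\frac{\psi(2a)}a\le\frac{2^q}qa^\theta\le2a^\theta,\qquad a>0 .$$
The function $\bar\psi$ is convex, and
$$\bar\psi'(a)=\int_0^1\psi'(e^{v/\theta}a)\,dv=\theta\int_a^{e^{1/\theta}a}\psi'(b)\,\frac{db}b .$$
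From this and (13),
$$0\le\bar\psi(a)\le2e\,a^q,\qquad0\le\bar\psi'(a)\le2e\,a^\theta.\tag{15}$$
Moreover, $\bar\psi'$ is locally Lipschitz on $(0,\infty)$, and almost everywhere
$$\bar\psi''(a)=\frac\theta a\Big[\psi'(e^{1/\theta}a)-\psi'(a)\Big]\le2e\,\theta a^{\theta-1}.$$
Since $(a^q)''=q\theta a^{\theta-1}$, the function $2e\,a^q-\bar\psi(a)$ is convex on $[0,\infty)$.

*Step 4: The backward inequality.* Apply Jensen's inequality to this last function, conditionally on $X_t$:
$$\mathsf E\big[\bar\psi_t(X_t,z_t)-\bar\psi_t(X_t,r_t)\big]\le2e\,\big(\mathsf Ez_t^q-\mathsf Er_t^q\big).\tag{16}$$
For $t<n$, the convexity of $\bar\psi_t$ and (15) give
$$\bar\psi_t(X_t,r_t)-\bar\psi_t(X_t,\ell_{t+1})\le2e\,r_t^\theta(r_t-\ell_{t+1})_+ .\tag{17}$$
At the two ends, $\bar\psi_n(X_n,r_n)\le2e\,r_n^q$ and $\bar\psi_0(X_0,\ell_1)\ge0$. Substituting these bounds, (16) and (17) in (14),
$$\sum_{t=1}^n\mathsf E[z_t\xi_t]\le2e\,\big(C(z)+\Gamma(z)\big)+\frac{2^{p-1}}p\mathsf E|N|^p.\tag{18}$$

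It remains to rescale. If $N=0$, then all the $\xi_t$ vanish. If $C(z)+\Gamma(z)=0$, multiplying $z$ by large constants in (18) shows that the left side is at most zero.

Otherwise, since $C+\Gamma$ is homogeneous of degree $q$, we may assume that $C(z)+\Gamma(z)=1$ and $\|N\|_p=1/2$. The right side of (18) is then
$$2e+\frac1{2p}<6=12\,\|N\|_p .$$
Applying the same bound to $-\xi_t$ completes the proof. $\square$

## REFERENCES

[1] R. Adamczak and W. Bednorz, "Exponential concentration inequalities for additive functionals of Markov chains," *ESAIM Probab. Stat.*, vol. 19, 2015.

[2] R. Atar, K. Chowdhary, and P. Dupuis, "Robust bounds on risk-sensitive functionals via Rényi divergence," *SIAM/ASA J. Uncertain. Quantif.*, vol. 3, 2015.

[3] J. Blanchet, P. Glynn, and S. Meyn, "Large deviations for the empirical mean of an M/M/1 queue," *Queueing Syst.*, vol. 73, 2013.

[4] S. Boucheron, O. Bousquet, G. Lugosi, and P. Massart, "Moment inequalities for functions of independent random variables," *Ann. Probab.*, vol. 33, 2005.

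[5] W. Bryc and A. Dembo, "Large deviations and strong mixing," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 32, 1996.

[6] D. L. Burkholder, "Boundary value problems and sharp inequalities for martingale transforms," *Ann. Probab.*, vol. 12, 1984.

[7] I. Csiszár, "Sanov property, generalized I-projection and a conditional limit theorem," *Ann. Probab.*, vol. 12, 1984.

[8] M. D. Donsker and S. R. S. Varadhan, "Asymptotic evaluation of certain Markov process expectations for large time, I," *Comm. Pure Appl. Math.*, vol. 28, 1975.

[9] J. Fan, B. Jiang, and Q. Sun, "Hoeffding's inequality for general Markov chains and its applications to statistical learning," *J. Mach. Learn. Res.*, vol. 22, 2021.

[10] P. W. Glynn and D. Ormoneit, "Hoeffding's inequality for uniformly ergodic Markov chains," *Statist. Probab. Lett.*, vol. 56, 2002.

[11] P. Hitczenko and S. Montgomery-Smith, "Measuring the magnitude of sums of independent random variables," *Ann. Probab.*, vol. 29, 2001.

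[12] C. Kipnis and S. R. S. Varadhan, "Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions," *Comm. Math. Phys.*, vol. 104, 1986.

[13] I. Kontoyiannis, L. A. Lastras-Montaño, and S. P. Meyn, "Relative entropy and exponential deviation bounds for general Markov chains," in *Proc. IEEE Int. Symp. Inform. Theory*, 2005, pp. 1563–1567.

[14] R. Latała, "Estimation of moments of sums of independent real random variables," *Ann. Probab.*, vol. 25, 1997.

[15] R. Latała and K. Oleszkiewicz, "Between Sobolev and Poincaré," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math., vol. 1745, 2000.

[16] F. Merlevède and M. Peligrad, "Rosenthal-type inequalities for the maximum of partial sums of stationary processes and examples," *Ann. Probab.*, vol. 41, 2013.

[17] A. Naor, S. Rao, and O. Regev, "Concentration of Markov chains with bounded moments," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 56, 2020.

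[18] P. H. Peskun, "Optimum Monte-Carlo sampling using Markov chains," *Biometrika*, vol. 60, 1973.

[19] G. Pisier, "Martingales with values in uniformly convex spaces," *Israel J. Math.*, vol. 20, 1975.

[20] L. Tierney, "A note on Metropolis–Hastings kernels for general state spaces," *Ann. Appl. Probab.*, vol. 8, 1998.

[21] L. Wu, "A deviation inequality for non-reversible Markov processes," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 36, 2000.

[22] J.-X. Zhu, "Bernstein-type inequalities for Markov processes via resolvent estimates," arXiv:2611.21444, 2026.
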